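# The Bit Complexity of Correcting Local Drift: Reproducing Centralized SGD on High-Dimensional Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) trains a model on data that stay with several clients. With non-iid data the result drifts away from the centrally trained model, and methods such as FedDC try to learn this drift and cancel it. We determine how much communication any such correction needs in the worst case.

Consider $T$ steps of centralized SGD with step size $\eta\le1/\beta$ on convex $\beta$-smooth losses with gradient variance at most $\sigma^2$. Put $S=\eta\beta T$ and $\nu=\eta\sigma\sqrt T$. Suppose that $S$ is large, the dimension is $d\ge S$, the initial distance to a minimizer is at most $\nu$, and the initial client gradients have norm at most $\beta\nu$. For a fixed number of clients and a fixed $\varepsilon\in(0,1)$, $\tilde O(d\sqrt S)$ bits bring the output within Wasserstein distance $(1+\varepsilon)\nu$ of the SGD model. We prove that reaching $(1-\varepsilon)\nu$ takes $\Omega(dS)$ bits, and that $O(dS)$ bits already reach $\varepsilon\nu$.

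The lower bound does not restrict local computation, the number of rounds, or the form of the messages. For $\eta=1/\beta$ it matches, up to a constant, the cost of synchronizing at every step. When $d$ exceeds a constant multiple of $S^2$, it holds even if all clients have the same loss function, with a small constant in place of $1-\varepsilon$.

## 1. Introduction

Federated learning saves communication by letting clients take many local steps between synchronizations [1]. The price is that the trained parameters differ from those of centralized training. Zhao et al. [2] call this difference weight divergence and relate it to the accuracy lost on non-iid data.

Several methods reduce the drift by modifying the local objectives [3, 4, 5]. Gao et al. [6] argue that such corrections leave a residual that accumulates over rounds. Their method, FedDC, keeps an auxiliary variable that estimates the gap in parameter space and adds it back before aggregation. Their ideal target is the centrally trained model. This raises a question about every method, whatever its update rule: *how many bits does it take to learn the drift?*

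We answer this question for smooth convex losses in high dimension. The relevant scale is $\nu=\eta\sigma\sqrt T$, which bounds the root-mean-square distance between SGD and full-batch gradient descent. Under the conditions in the abstract, the best worst-case drift is as follows, where $c$ and $C$ depend only on $\varepsilon$ and the number of clients.

| Bits $B$ | Best worst-case drift |
|---|---|
| $Cd\sqrt S\log^2S\le B\le c\,dS$ | between $(1-\varepsilon)\nu$ and $(1+\varepsilon)\nu$ |
| $B\ge C\,dS$ | at most $\varepsilon\nu$ |

Throughout the first range, ignoring the SGD noise is essentially optimal. In the second range, quantized large-batch SGD already removes almost all of the drift. Matching the usual loss guarantee of SGD takes only $\tilde O(d\sqrt S)$ bits, so matching its model needs quadratically more model-sized messages, up to logarithms.

Assumptions on the similarity of the clients' losses do not remove this obstacle. For $d\ge CS^2$, reaching a small constant times $\nu$ costs $\Omega(dS)$ bits even when those losses are identical.

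## 2. Related Work

FedProx [3], SCAFFOLD [4], FedDyn [5] and Mime [7] control client drift and are analyzed through the loss or the gradient norm. Recent work gives sharp round complexities for these criteria under Hessian similarity [8, 9]. Other studies describe the stochastic bias of particular methods [10, 11], or show that local SGD has a different implicit bias from SGD [12]. Parallel-in-time methods reproduce a sequential iteration in fewer rounds by evaluating many of its gradients at once [13, 14]. *These results leave open whether some other protocol could reproduce SGD with few bits.*

The standard multi-round lower bounds assume an oracle model or restrict the updates [15, 16]. Tsitsiklis and Luo [17] allow arbitrary protocols and prove an $\Omega(d\log(1/\varepsilon))$ bound for optimization. Bounds for gradient compression [18] require each gradient to be encoded separately.

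Our proofs borrow several ideas. Maxima over many nearly orthogonal vectors, and losses that store data in the iterate, come from lower bounds for stochastic convex optimization [19, 20]. Turning a vector by many small projections appears in [21]. Lemma 1 is a discrete form of the error estimates in [22]. Lemma 2 is a direct-product version of the discrepancy bound for inner products [23, 24]. *To our knowledge, Theorems 1 and 2 are the first tight lower bounds on the communication needed to remove weight divergence that apply to arbitrary protocols.*

## 3. Local Drift Relative to Centralized Training

There are $N\ge2$ clients. Client $i$ holds a finite dataset $D_i$, and each sample $z$ specifies a loss $\ell(\cdot;z)$ on $\mathbb R^d$. Let $L_i$ be the average loss on $D_i$, and let $L=\frac1N\sum_iL_i$. Centralized SGD starts at $w_0=0$ and draws independent uniform samples $z_{t,i}\in D_i$:

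$$w_{t+1}=w_t-\nabla f_t(w_t),\qquad f_t=\frac\eta N\sum_{i=1}^N\ell(\cdot;z_{t,i}),\qquad 0\le t<T.$$

**A1: Smooth convex losses.** Every sample loss is convex and $\beta$-smooth, and $\eta\beta\le1$.

**A2: Bounded variance.** For every $w$, $\mathbb E\|\eta^{-1}\nabla f_t(w)-\nabla L(w)\|^2\le\sigma^2$, where $\sigma>0$.

**A3: Initialization.** $L$ has a minimizer $w^*$ with $\|w^*\|\le R$, and $\|\nabla L_i(0)\|\le\beta R$ for all $i$.

We write $a=\eta\beta$, $S=aT$, $\nu=\eta\sigma\sqrt T$ and $F=\eta L$. The numerical parameters are public.

A *protocol* is a randomized broadcast protocol in the usual sense of communication complexity. Each client knows its whole dataset and has unlimited computing power. The transcript and the public coins determine who sends the next bit, when to stop, and the output $\hat w$. The *cost* is the expected number of bits on the worst instance satisfying A1–A3.

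A client knows its local model $\theta_i$, so learning the local drift $w_T-\theta_i$ amounts to learning $w_T$. We measure what remains by

$$\operatorname{drift}=\min_{\text{couplings of }\hat w,\,w_T}\big(\mathbb E\|\hat w-w_T\|^2\big)^{1/2}.$$

This is the 2-Wasserstein distance. It asks only for the right distribution of models, which makes the lower bounds stronger. Our upper bounds also hold when $\hat w$ is compared with the SGD run on the clients' own sample sequences.

A small example shows how drift arises. Suppose that a sample of client 1 moves the model from $0$ to a unit vector $u$. Suppose also that client 2 penalizes violations of $\langle u,w\rangle\le\langle e,w\rangle$, where $e$ is a unit vector orthogonal to $u$. Gradient descent then carries the model toward $(u+e)/2$, and the component along $e$ persists. If client 2 assigns different directions $e$ to exponentially many possible vectors $u$, neither client can predict this component alone.

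## 4. Proposed Method

We first build objectives on which SGD repeats this example $\Omega(S)$ times. We then give protocols that match the resulting lower bound.

### 4.1 Objectives with Hard Drift

Take a finite family of affine functions, called *pieces*. Assume that it contains the zero function and that every piece is nonpositive at the origin. Let $\Psi$ be the maximum of the pieces, and define its Moreau envelope

$$\Phi(w)=\min_v\Big\{\Psi(v)+\frac a4\|v-w\|^2\Big\}.\tag{1}$$

Then $\Phi$ is convex and $a/2$-smooth, $0\le\Phi\le\Psi$, and $\Phi(0)=0$. In our instances SGD takes the form

$$w_{t+1}=w_t-\nabla\Phi(w_t)+\xi_t.\tag{2}$$

The noise $\xi_t$ consists of occasional *kicks*, which are unit vectors with independent fair signs. Each kick encodes a private string of $\Omega(d)$ bits. The loss converts kicks into lasting coordinates of the model, and these coordinates record inner products of private strings. In the first construction, the conversion preserves almost the whole length of a kick. This is what gives the factor $1-\varepsilon$.

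### 4.2 Training Process

The protocols assemble known techniques. The first two split the $T$ steps into blocks, where block $j$ starts at step $t_j$ and has length $K_j$. They start at $p_0=0$ and output the last $p_j$.

**Removing the deterministic drift.** Put $\gamma=\varepsilon^2/8$ and $K_j=\min\{\lceil\gamma(t_j+1/a)\rceil,\,T-t_j\}$. Using an accelerated method with quantized gradients, the clients approximate

$$o_j=\arg\min_v\Big\{(K_j-1)F(v)+\tfrac12\|v-p_j\|^2\Big\},\qquad p_{j+1}=o_j-\nabla F(o_j).\tag{3}$$

This is a variant of the implicit Euler scheme [22].

**Removing the stochastic drift.** Use $J$ blocks of length $K=1+\lfloor\varepsilon^2/(8a)\rfloor$, the last possibly shorter. Client $i$ computes

$$M_{j,i}=\frac\eta N\sum_{t\in\text{block }j}\nabla\ell(p_j;z_{t,i}).$$

It rounds each coordinate, independently and without bias, to a grid of spacing $\varepsilon(\nu+R)/\sqrt{NdJ}$. Call the result $\tilde M_{j,i}$. The client broadcasts $\tilde M_{j,i}-\tilde M_{j-1,i}$, where $\tilde M_{-1,i}=0$, and everyone sets

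$$p_{j+1}=p_j-\sum_i\tilde M_{j,i}.\tag{4}$$

This combines the linear scaling rule [25] with quantization [26] and difference coding [27].

**Quadratic losses.** When the recursion is linear, the clients evaluate a truncated Chebyshev expansion of $w_T$, following [28]. Appendix B gives the details.

### 4.3 Communication Complexity of Drift Correction

**Theorem 1: Lower bound.** For every $\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $\varepsilon$, with the following property. If $\min\{d,S\}\ge C$, then every protocol of cost at most $c\,d\min\{d,S\}$ has drift greater than $(1-\varepsilon)\nu$ on some instance satisfying A1–A3. This holds for all $N\ge2$ and $R\ge0$.

**Theorem 2: Identical client losses.** There are absolute constants $c,C>0$ with the following property. If $S\ge C$ and $d\ge CS^2$, there is a publicly known function $L_0$ such that every protocol of cost at most $c\,dS$ has drift greater than $c\nu$ on some instance satisfying A1–A3 with

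$$\ell(w;z)=L_0(w)-\langle z,w\rangle,\qquad L_1=\dots=L_N=L_0.$$

**Theorem 3: Upper bounds.** Assume A1–A3, $S\ge2$ and $\varepsilon\in(0,1)$.

- (a) Cost $O_{N,\varepsilon}(d\sqrt S\log^2S)$ suffices for drift at most $\nu+\varepsilon R$, together with $L(\hat w)-L(w^*)\le2R^2/(\eta T)$.
- (b) Cost $O(NdS\,\varepsilon^{-2}\log(N/\varepsilon))$ suffices for drift at most $\varepsilon(\nu+R)$.
- (c) Suppose that the sample losses of each client are quadratics with a common Hessian, which may depend on the client. Then cost $O(Nd\sqrt S\log^2(NT/\varepsilon))$ suffices for drift at most $\varepsilon(\nu+R)$.

For $d\ge S$ and $R\le\nu$, Theorems 1 and 3 give the table in Section 1. The usual step size $\eta=R/(\sigma\sqrt T)$ has $R=\nu$. The proofs are in Appendices A and B.

### 4.4 Discussion

Suppose that each client exchanges $O(1)$ vectors with $b$-bit entries once every $K$ steps, as in FedAvg, SCAFFOLD and FedDC. The cost is $O(NbdT/K)$. For $d\ge S\ge C$, Theorem 1 applies as soon as $\eta\beta K$ exceeds a constant multiple of $Nb$. No auxiliary variable or choice of hyper-parameters changes this.

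In Theorem 2 the gradient and Hessian dissimilarities are zero. The clients differ only in the distribution of their gradient noise. Theorem 3(c) shows that such additive noise is cheap to reproduce when the dynamics are linear. Together they support the intuition of [6] that nonlinearity is the source of the difficulty.

Weak strong convexity does not help either. Apply Theorem 1 with smoothness $\beta/2$, and add $\frac\mu2\|w\|^2$ to every loss, where $\mu=\varepsilon/(\eta T)$. Gradient steps are nonexpansive and $\mathbb E\|w_t\|^2\le\nu^2$ on the hard instances. Hence $w_T$ moves by at most $\eta\mu T\nu=\varepsilon\nu$ in root mean square, and the bound persists with $1-2\varepsilon$.

The results have limits. The hard losses have exponentially many pieces, and the constants are very small. For small $\eta\beta$, the hard noise consists of rare large values, as A2 permits. Tightness is proved only for $d\ge S$, $R=O(\nu)$, and fixed $N$ and $\varepsilon$. The lower bounds concern parameters and make no claim about test accuracy.

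## 5. Conclusion

We studied the cost of learning the drift between federated and centralized training. For smooth convex losses with $d\ge S$ and $R\le\nu$, removing its deterministic part costs $\tilde O(d\sqrt S)$ bits. Reducing the worst-case drift to any fixed fraction of $\eta\sigma\sqrt T$ costs $\Theta(dS)$ bits. It remains open which structural assumptions on nonlinear losses make the second task cheaper.

## References

1. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
2. Y. Zhao et al. Federated learning with non-IID data. arXiv:1806.00582.
3. T. Li et al. Federated optimization in heterogeneous networks. MLSys, 2020.
4. S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
5. D. A. E. Acar et al. Federated learning based on dynamic regularization. ICLR, 2021.
6. L. Gao, H. Fu, L. Li, Y. Chen, M. Xu, C.-Z. Xu. FedDC: Federated learning with non-IID data via local drift decoupling and correction. CVPR, 2022.
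7. S. P. Karimireddy et al. Mime: Mimicking centralized stochastic algorithms in federated learning. arXiv:2008.03606.
8. X. Jiang, A. Rodomanov, S. U. Stich. Stabilized proximal-point methods for federated optimization. NeurIPS, 2024.
9. Z. Tovmasyan et al. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663.
10. M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. AISTATS, 2022.
11. Y.-P. Tang, G.-J. Peng. Characterizing client-independent stationary bias for SCAFFOLD and FedAvg in federated learning. arXiv:2608.26765.
12. X. Gu, K. Lyu, L. Huang, S. Arora. Why (and when) does local SGD generalize better than SGD? ICLR, 2023.
13. N. Anari, S. Chewi, T.-D. Vuong. Fast parallel sampling under isoperimetry. arXiv:2401.09016.
14. G. H. M. Araújo, O. A. Krzysik, H. De Sterck. Parallel-in-iteration optimization using multigrid reduction-in-time. arXiv:2603.20879.
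15. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
16. B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.
17. J. N. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.
18. P. Mayekar, H. Tyagi. Limits on gradient compression for stochastic optimization. ISIT, 2020.
19. V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.
20. M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv, 2024.
21. H. Hundal. An alternating projection that does not converge in norm. Nonlinear Analysis, 2004.
22. R. Nochetto, G. Savaré, C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. Comm. Pure Appl. Math., 2000.
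23. B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM J. Comput., 1988.
24. R. Shaltiel. Towards proving strong direct product theorems. Computational Complexity, 2003.
25. P. Goyal et al. Accurate, large minibatch SGD: Training ImageNet in 1 hour. arXiv:1706.02677.
26. D. Alistarh et al. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.
27. K. Mishchenko et al. Distributed learning with compressed gradient differences. arXiv:1901.09269.
28. S. Sachdeva, N. Vishnoi. Faster algorithms via approximation theory. Found. Trends Theor. Comput. Sci., 2014.
29. M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. NeurIPS, 2011.

## A. Appendix: Proofs of the Lower Bounds

We compare SGD with an explicit reference path. We then show that no cheap protocol approximates the endpoint of that path.

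### A.1 Tracking a reference path

**Lemma 1.** Let $f$ be convex and $1$-smooth, and let $\mathcal A\le f$ be affine with slope $g$. For all $w,p$,

$$\|(w-\nabla f(w))-(p-g)\|^2\le\|w-p\|^2+2\big(f(p)-\mathcal A(p)\big).$$

**Proof for Lemma 1.** The function $r=f-\mathcal A$ is nonnegative, convex and $1$-smooth. Hence $\|\nabla r(w)\|^2\le2r(w)$ and $\langle\nabla r(w),w-p\rangle\ge r(w)-r(p)$. Substitute these into the expansion of $\|w-p-\nabla r(w)\|^2$. ∎

Taking $\mathcal A$ to be the tangent at $p$ shows that gradient steps are nonexpansive.

A *reference path* for (2) starts at $p_0=0$. At step $t$ it chooses a piece $\mathcal A_t$ based on the past and subtracts its slope $g_t$. It then adds some of the current kicks and ignores the others, without looking at their signs. Define the *defect*

$$\Delta_t=\Psi(p_t)-\mathcal A_t(p_t)+\|g_t\|^2/a.$$

By (1), $\mathcal A_t-\|g_t\|^2/a\le\Phi\le\Psi$, so Lemma 1 applies with gap at most $\Delta_t$. Each ignored kick adds $1$ to the expected squared distance, because its sign is fair and independent. Therefore

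$$\mathbb E\|w_T-p_T\|^2\le2\,\mathbb E\sum_t\Delta_t+\mathbb E[\text{number of ignored kicks}].\tag{5}$$

Replacing every loss $\ell(w)$ by $r^2\ell(w/r)$ preserves $\beta$ and multiplies both $\sigma$ and the iterates by $r$. We may therefore use unit kicks, so that $\nu^2$ is the expected number of kicks. Nonexpansiveness gives $\mathbb E\|w_t\|^2\le\nu^2$. Consequently, an output with drift at most $\nu$ satisfies

$$\mathbb E\|\hat w\|^2\le4\nu^2.\tag{6}$$

### A.2 Guessing inner products

Let $q$ be prime and $k\ge2$. Let $x_1,\dots,x_n,y_1,\dots,y_n$ be independent and uniform in $\mathbb F_q^k$. Call a triple $(j,j',\alpha)$ *correct* if $x_j\cdot y_{j'}=\alpha$. Call a set of triples a *matching* if its first entries are distinct and its second entries are distinct.

**Lemma 2.** Suppose that the data of client 1 depend only on the strings $x_j$, and the other data only on the strings $y_j$. Let a protocol of cost $B$ output a set $G$ of triples. Let $X$ be the largest size of a matching of correct triples in $G$. Then

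$$\mathbb EX\le B/k+3\,\mathbb E|G|/q.$$

**Proof for Lemma 2.** Fix all coins and condition on a transcript. The inputs giving this transcript form a rectangle, of probability $\omega$ say, on which $G$ is fixed.

Let $\mathcal M\subseteq G$ be a matching. Consider an additive character of the vector $(x_j\cdot y_{j'})_{(j,j',\alpha)\in\mathcal M}$ with $s$ nonzero coefficients. As a function of the $s$ relevant strings on each side, it is a $q^{ks}\times q^{ks}$ matrix with orthogonal rows and entries of modulus one. Its expectation against the indicator of the rectangle therefore has modulus at most $q^{-ks/2}\sqrt\omega$. Its conditional expectation has modulus at most

$$\min\{1,(q^{ks}\omega)^{-1/2}\}\le\omega^{-1/k}q^{-s},$$

where we used $\min\{1,b\}\le b^{2/k}$. By Fourier inversion, the conditional probability that all triples of $\mathcal M$ are correct is at most

$$q^{-|\mathcal M|}\,\omega^{-1/k}\Big(1+\frac{q-1}q\Big)^{|\mathcal M|}\le\omega^{-1/k}(2/q)^{|\mathcal M|}.$$

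The set $G$ contains at least $2^X$ matchings of correct triples. Summing over $\mathcal M$ gives

$$\mathbb E[2^X\mid\text{transcript}]\le\omega^{-1/k}(1+2/q)^{|G|}.$$

By Jensen's inequality, the conditional mean of $X$ is at most $k^{-1}\log_2(1/\omega)+3|G|/q$. The average of $\log_2(1/\omega)$ is the entropy of the transcript. This is at most its expected length, because transcripts are prefix-free. Averaging over the coins finishes the proof. ∎

**Codewords.** Split $\mathbb R^d=U\oplus V$ orthogonally, with $\dim U=\lfloor d/2\rfloor$. Two random normalized sign vectors in $U$ have inner product above $\delta$ in absolute value with probability at most $2e^{-\delta^2\dim U/2}$. Fix $\delta$ and $q$, let $d$ be large, and let $n\le d$. A union bound gives unit vectors

$$u_{j,x}\in U,\qquad j\in[2n],\quad x\in\mathbb F_q^k,\quad k=\lfloor c_1d\rfloor,$$

whose pairwise inner products are at most $\delta$ in absolute value. Here $c_1>0$ depends only on $\delta$ and $q$. We call $\pm u_{j,x}$ a *codeword* with *index* $j$. The codewords are public.

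### A.3 Proof for Theorem 1

**Parameters.** Let $H>16$ be an integer, to be chosen in terms of $\varepsilon$. Put

$$\varphi=\frac\pi{2H},\qquad\delta=H^{-H},\qquad m_l=\lceil1/a\rceil H^l,\qquad m=\sum_{l=1}^Hm_l\le\frac{4H^H}a.$$

Fix a prime $q\ge H^3$, and let $C_0=4H^{H+1}+4Hq$. Define

$$P=\Big\lceil\frac{C_0T}{\min\{d,S\}}\Big\rceil,\qquad\lambda=\frac TP,\qquad n=\lceil H\lambda\rceil.$$

When $\min\{d,S\}$ is large enough,

$$P\ge Hm,\qquad\lambda\ge\frac{\min\{d,S\}}{2C_0}\ge1,\qquad nq\le d/2.$$

Choose orthonormal vectors $e_{j,\alpha}\in V$ for $j\in[n]$ and $\alpha\in\mathbb F_q$.

**Pieces.** For a codeword $u=\pm u_{j,x}$ with $j\le n$, put $e(u)=e_{j,\,x\cdot y_j}$ and

$$v_l(u)=(\cos\varphi)^l\big(\cos(l\varphi)\,u+\sin(l\varphi)\,e(u)\big),\qquad0\le l\le H.$$

This polygon runs from $u$ to $\rho\,e(u)$, where $\rho=(\cos\varphi)^H\ge1-2/H$. For $1\le l\le H$, define

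$$g_l(u)=\frac{v_{l-1}(u)-v_l(u)}{m_l}=\frac{(\cos\varphi)^{l-1}\sin\varphi}{m_l}\big(\sin(l\varphi)\,u-\cos(l\varphi)\,e(u)\big).$$

Thus $\|g_l(u)\|\le\varphi/m_l$. The pieces are $0$ and all the functions $\langle g_l(u),\cdot\rangle$. The resulting $\Phi$ depends only on $y_1,\dots,y_n$.

**Data.** Client 1 holds $2nP$ linear losses. They are $\pm\frac N\eta\langle u_{j,x_j},\cdot\rangle$ for $j\in[n]$, and the rest are zero. Every other client holds the single loss $\frac N{(N-1)\eta}\Phi$, which is $\beta$-smooth.

SGD is then (2). Each step has a kick with probability $1/P$, with uniform index and sign. Hence $\nu^2=\lambda$. Every $L_i$ is minimized at $0$, so A3 holds for all $R\ge0$.

**Reference path.** Accept a kick at step $t$ if $t<T-m$, its index has not occurred before, and the previous $m$ steps had no kick. The expected number of ignored kicks is at most

$$\frac mP+\lambda\Big(\frac\lambda n+\frac mP\Big)\le\frac{3\lambda}H.$$

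After accepting $u$, use the slope $g_l(u)$ for $m_l$ steps, for $l=1,\dots,H$ in turn. At all other steps use the zero piece. These traversals do not overlap, and they finish by time $T$. If $I$ is the set of accepted indices, then

$$p_T=\rho\sum_{j\in I}e_{j,\,x_j\cdot y_j},\qquad\mathbb E|I|\ge(1-3/H)\lambda.\tag{7}$$

**Defects.** All coordinates $\langle p_t,e_{j,\alpha}\rangle$ are nonnegative. Between traversals $p_t\in V$, so every piece is nonpositive and $\Delta_t=0$.

On segment $l$ of the traversal of $u$, write $p_t=b+v$. Here $b\in V$ is the sum of the earlier endpoints, and it is orthogonal to $e(u)$. The vector $v$ lies on $[v_{l-1}(u),v_l(u)]$. It has norm at most $1$ and makes an angle $\psi\in[(l-1)\varphi,l\varphi]$ with $u$. Therefore

$$\langle g_{l'}(u),p_t\rangle=\|g_{l'}(u)\|\,\|v\|\sin(l'\varphi-\psi).$$

This is nonpositive for $l'<l$, nonnegative for $l'=l$, and at most $\varphi/(Hm_l)$ for $l'>l$.

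Any other codeword $u'$, including $-u$, has $\langle u',p_t\rangle\le\delta$ and $\langle e(u'),p_t\rangle\ge0$. Its pieces are thus at most $\varphi\delta/m_1\le\varphi/(Hm_l)$. Since $am_l\ge H$, we also have $\|g_l(u)\|^2/a\le\varphi/(Hm_l)$.

It follows that $\Delta_t\le2\varphi/(Hm_l)$, so one traversal has total defect at most $2\varphi=\pi/H$. By (5),

$$\mathbb E\|w_T-p_T\|^2\le10\lambda/H.\tag{8}$$

**Communication.** Suppose that a protocol of cost $B\le k\lambda/H$ has drift at most $(1-\varepsilon)\nu$ on all these instances. Draw the strings uniformly. For each instance, couple $\hat w$ optimally with $w_T$, and extend the coupling to $p_T$. Put

$$G=\{(j,j,\alpha):\langle\hat w,e_{j,\alpha}\rangle\ge1/H\}.$$

By (6), $\mathbb E|G|\le4H^2\lambda$. Lemma 2 then gives $\mathbb EX\le13\lambda/H$.

At least $|I|-X$ of the coordinates in (7) equal $\rho$ in $p_T$ and are below $1/H$ in $\hat w$. Hence

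$$\mathbb E\|\hat w-p_T\|^2\ge(1-3/H)^2(1-16/H)\lambda.$$

By (8) and the triangle inequality,

$$\big(\mathbb E\|\hat w-w_T\|^2\big)^{1/2}\ge\Big[(1-3/H)\sqrt{1-16/H}-\sqrt{10/H}\Big]\nu.$$

For large $H$ this exceeds $(1-\varepsilon)\nu$, a contradiction. Finally, $k\lambda/H\ge c\,d\min\{d,S\}$. ∎

### A.4 Proof for Theorem 2

Now $\Phi$ is public, and it records an inner product when two kicks arrive close together.

**Parameters.** Fix $H=10^8$ and a prime $q\ge2\cdot10^6H$. Put

$$\delta=H^{-2},\quad m=6H^2\lceil1/a\rceil,\quad P=Hm,\quad\lambda=T/P,\quad n=\lceil H^2\lambda\rceil.$$

Then $\lambda\ge S/(12H^3)$. For large $C$ we also have $T\ge4m$, $n\le S$ and $2n^2q\le d/2$.

Choose orthonormal vectors $e_{\{j,j'\},\alpha}\in V$ for distinct $j,j'\in[2n]$ and $\alpha\in\mathbb F_q$. For codewords $u=\pm u_{j,x}$ and $u'=\pm u_{j',x'}$ with $j\ne j'$, put $e(u,u')=e_{\{j,j'\},\,x\cdot x'}$. The pieces are $0$, together with the *single* and *pair* pieces

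$$\frac1m\langle u,\cdot\rangle,\qquad\frac{12}m\Big(\langle u+u'-e(u,u'),\cdot\rangle-\frac32\Big).$$

**Data.** Let $L_0=\Phi/\eta$. Clients 1 and 2 each hold $2nP$ losses. Those of client 1 are $L_0\pm\frac N\eta\langle u_{j,x_j},\cdot\rangle$ for $j\in[n]$, and the rest equal $L_0$. Client 2 is the same, with $u_{n+j,y_j}$ in place of $u_{j,x_j}$. Every other client holds $L_0$.

All $L_i$ equal $L_0$, and SGD is (2). Clients 1 and 2 each kick independently with probability $1/P$, so $\nu^2=2\lambda$.

**Reference path.** The path runs in *episodes*, each containing at most two accepted kicks. During an episode,

$$p_t=b+su+s'u'+\tau\,e(u,u'),$$

where $b\in V$ is what the earlier episodes left. Each kick enters with coefficient $1$, and $s'=\tau=0$ until the second kick arrives. Each step of an episode begins with one of two moves.

- If $12(s+s'-\tau-3/2)>\max\{s,s'\}$, use the pair piece of $u,u'$. This lowers $s$ and $s'$ by $12/m$ and raises $\tau$ by $12/m$.
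- Otherwise use the single piece of a codeword with the largest coefficient. This lowers that coefficient by $1/m$.

A pair move requires $s,s'>1/2$. The coefficients $s,s'$ therefore remain multiples of $1/m$ in $[0,1]$. The episode ends when $s=s'=0$, after at most $m$ moves per accepted kick. Between episodes we use the zero piece.

After the move, process the current kicks in client order. Ignore a kick if its index has occurred before, or if the current episode already has two kicks. Otherwise accept it, opening a new episode if none is in progress.

A given kick repeats an index with probability at most $\lambda/n\le H^{-2}$. It meets a full episode only if two other kicks occurred in the last $2m+1$ steps. That has probability at most $(5m/P)^2/2\le13H^{-2}$. So at most $28\lambda/H^2$ kicks are ignored in expectation.

**Defects.** The defect is zero between episodes. During an episode, $b$ has nonnegative coordinates and is orthogonal to $e(u,u')$, because the indices are new.

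Replace the inner products between distinct vectors $u_{j,x}$ by zero. The largest single piece then equals $\max\{s,s'\}/m$. The pair piece of $u,u'$ equals $12(s+s'-\tau-3/2)/m$, and all other pair pieces are negative. So the rule picks a largest piece after this replacement.

The replacement changes each piece by at most $48\delta/m$. Also $\|g_t\|^2\le720/m^2$ and $am\ge6H^2$. Hence

$$\Delta_t\le\frac{96\delta}m+\frac{720}{am^2}\le\frac{216}{H^2m}.$$

By (5),

$$\mathbb E\|w_T-p_T\|^2\le900\lambda/H^2.\tag{9}$$

**Recorded inner products.** Consider pairs $(t,t')$ with $0\le t<T-2m$ and $t<t'\le t+m/6$. Call such a pair *clean* if the following hold:

- client 1 kicks at step $t$, and client 2 kicks at step $t'$;
- both indices are new;
- no other kick occurs in steps $t-2m,\dots,t'$.

A pair is clean with probability at least $P^{-2}(1-5m/P-2\lambda/n)\ge P^{-2}/2$. The number $Y$ of clean pairs therefore satisfies

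$$\mathbb EY\ge\frac T2\cdot\frac m6\cdot\frac1{2P^2}=\frac\lambda{24H}.$$

The kicks of a clean pair form one episode, which ends by time $T$. Just after the second kick, $s\ge5/6$ and $s'=1$. During the pair moves that follow, $s+s'-\tau-3/2\ge1/3-3\tau$. These moves thus continue at least until $\tau\ge1/12$.

Distinct clean pairs use distinct indices. They give a matching of $Y$ correct triples $(j,j',\alpha)$, each with $\langle p_T,e_{\{j,n+j'\},\alpha}\rangle\ge1/12$.

**Communication.** Suppose that $B\le k\lambda/(96H)$ and that the drift is at most $\nu$ on all these instances. Draw the strings and couple the outputs as before. Put

$$G=\{(j,j',\alpha):\langle\hat w,e_{\{j,n+j'\},\alpha}\rangle\ge1/24\}.$$

By (6), $\mathbb E|G|\le4608\lambda$. Lemma 2 then gives $\mathbb EX\le\lambda/(48H)$, so

$$\mathbb E\|\hat w-p_T\|^2\ge\frac{\mathbb E(Y-X)}{24^2}\ge\frac\lambda{167^2H}.$$

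By (9), some instance has drift at least

$$\Big(\frac1{167\sqrt H}-\frac{30}H\Big)\sqrt\lambda.$$

This is a positive absolute constant times $\nu$. Finally, $k\lambda/(96H)\ge c\,dS$. ∎

## B. Appendix: Proofs of the Upper Bounds

### B.1 Proof for Theorem 3(a)

Let $\bar w_t$ be gradient descent on $F$ from $0$. Nonexpansiveness and A2 give $\mathbb E\|w_T-\bar w_T\|^2\le\nu^2$. It suffices to approximate $\bar w_T$ within $\varepsilon R$. If $R=0$, we output $0$.

**Exact blocks.** In (3), write $g_j=\nabla F(o_j)$ and $F_j=F(p_j)-F(w^*)$. Let $J$ be the number of blocks. Then $o_j=p_j-(K_j-1)g_j$ and $p_{j+1}=p_j-K_jg_j$. Moreover, $F(p_{j+1})\le F(o_j)\le F(p_j)$.

Smoothness and convexity give $\langle g_j,o_j-w^*\rangle\ge F_{j+1}+\frac12\|g_j\|^2$. Hence

$$\|p_{j+1}-w^*\|^2\le\|p_j-w^*\|^2-2K_jF_{j+1}-K_j(K_j-1)\|g_j\|^2.$$

It follows that $\sum_jK_jF_{j+1}\le R^2/2$ and $F_J\le R^2/(2T)$.

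Apply Lemma 1 along the points $p_j-sg_j$ for $0\le s<K_j$, using the tangent to $F$ at $o_j$. The gap is zero at the last point. By convexity, it is at most $F(p_j)-F(o_j)\le F_j-F_{j+1}$ at the others. Summation by parts and $F_0\le aR^2/2$ give

$$\|\bar w_T-p_J\|^2\le2\gamma\sum_j\Big(t_j+\frac1a\Big)(F_j-F_{j+1})\le2\gamma\Big(\frac{F_0}a+\sum_jK_jF_{j+1}\Big)\le\frac{\varepsilon^2R^2}4.$$

**Finite precision.** Each map $p_j\mapsto p_{j+1}$ is nonexpansive. Computing each one within $\varepsilon R/(2J\sqrt S)$ gives $\|\hat w-p_J\|\le\varepsilon R/(2\sqrt S)$. This proves the drift bound. The loss bound follows from $F(\hat w)-F(w^*)\le2F_J+a\|\hat w-p_J\|^2$.

We use the following consequence of [29, Proposition 4]. Run Nesterov's method on a $1$-strongly convex, $\kappa$-smooth function, starting at distance $r_0$ from the minimizer. Suppose that the gradient errors have norm at most $\zeta$. Then iterate $s$ is within $O(\sqrt\kappa\,(e^{-s/(2\sqrt\kappa)}r_0+\zeta))$ of the minimizer.

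In (3) we have $r_0=O(R)$ and $\kappa\le2(at_j+1)$. Block $j$ therefore needs $O_\varepsilon(\sqrt{at_j+1}\,\log S)$ iterations. The numbers $at_j+1$, for $j<J$, grow by a factor of at least $1+\gamma$ and never exceed $S+1$. So $J=O_\varepsilon(\log S)$, and there are $O_\varepsilon(\sqrt S\log S)$ iterations in total.

All query points have norm $O(\sqrt S R)$. By A1 and A3, each client gradient then has norm at most a polynomial in $NS/\varepsilon$ times the precision it needs. Sending it takes $O(d\log(NS/\varepsilon))$ bits. ∎

### B.2 Proof for Theorem 3(b)

Write $\Gamma=\nu+R$. The block length satisfies $aK\le1$ and $a(K-1)\le\varepsilon^2/8$, and $J\le8S/\varepsilon^2+1$. The rounding errors are conditionally centered, with total variance at most $\varepsilon^2\Gamma^2/4$.

**Accuracy.** Cocoercivity gives $\langle\nabla F(p_j),p_j-w^*\rangle\ge K_j\|\nabla F(p_j)\|^2$. Expanding (4), we obtain for every $j\le J$

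$$\mathbb E\|p_j-w^*\|^2+\sum_{l<j}K_l^2\,\mathbb E\|\nabla F(p_l)\|^2\le R^2+\nu^2+\Gamma^2/4\le2\Gamma^2.\tag{10}$$

Within block $j$, define $\tilde p_t=p_j-\sum_{s=t_j}^{t-1}\nabla f_s(p_j)$. Then

$$\mathbb E\|\tilde p_t-p_j\|^2\le K_j^2\,\mathbb E\|\nabla F(p_j)\|^2+K_j\eta^2\sigma^2.$$

Apply Lemma 1 to $w_t$ and $\tilde p_t$, using the tangent to $f_t$ at $p_j$. Twice the gap is at most $a\|\tilde p_t-p_j\|^2$, which vanishes at $t=t_j$. Summing and adding the rounding variance gives

$$\mathbb E\|w_T-p_J\|^2\le a(K-1)(2\Gamma^2+\nu^2)+\varepsilon^2\Gamma^2/4\le\varepsilon^2\Gamma^2.$$

**Bits.** The conditional mean of $M_{j,i}$ is $\frac{\eta K_j}N\nabla L_i(p_j)$. Its norm is at most $R+\|p_j\|$, which controls the first and last blocks. Between consecutive full blocks it changes by at most $\|p_j-p_{j-1}\|$.

By (4) and (10), $\sum_j\mathbb E\|p_j-p_{j-1}\|^2=O(\Gamma^2)$. The sampling and rounding variances also sum to $O(\Gamma^2)$. Hence

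$$\sum_j\mathbb E\|\tilde M_{j,i}-\tilde M_{j-1,i}\|^2=O(\Gamma^2).$$

In grid units, each client thus sends $dJ$ integers whose average second moment is $O(N/\varepsilon^2)$. Encode an integer $x$ by a prefix code of length $O(\log(2+x^2))$. By Jensen's inequality, each client sends $O(dJ\log(N/\varepsilon))$ bits in expectation. ∎

### B.3 Proof for Theorem 3(c)

Keep $\Gamma=\nu+R$. Let $Q$ be the Hessian of $F$, and put $A=I-Q/a$, so that $0\preceq A\preceq I$. Then

$$w_T=\sum_{t<T}(I-Q)^{T-1-t}r_t,\qquad r_t=-\nabla f_t(0),\qquad\mathbb E\|r_t\|^2\le\Gamma^2.$$

Let $Z_s$ be a sum of $s$ independent steps, each equal to $1$ or $-1$ with probability $a/2$ each, and to $0$ otherwise. Let $\mathcal T_l$ be the Chebyshev polynomials of the first kind. The identity $\mathbb E\cos(Z_s\theta)=(1-a+a\cos\theta)^s$ gives

$$(I-Q)^s=\mathbb E\,\mathcal T_{|Z_s|}(A).$$

For $s\le T$, Bernstein's inequality gives $\Pr(|Z_s|>J)\le2e^{-J^2/(2S+J)}$. This is at most $\varepsilon/(2T)$ for some $J=O(\sqrt S\log(T/\varepsilon))$. Since $\|\mathcal T_l(A)\|\le1$, the vector $w_T$ is within $\varepsilon\Gamma/2$, in root mean square, of

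$$\sum_{l=0}^J\mathcal T_l(A)v_l,\qquad v_l=\sum_{t<T}\Pr(|Z_{T-1-t}|=l)\,r_t.$$

Evaluate this sum by Clenshaw's recurrence. Set $b_{J+1}=b_{J+2}=0$ and $b_l=v_l+2Ab_{l+1}-b_{l+2}$ for $l=J,\dots,1$. The result is $v_0+Ab_1-b_2$. Both $v_l$ and $Qb_{l+1}$ are sums of locally computable terms, so each step needs one vector per client.

A rounding error in step $l$ acts as a perturbation of $v_l$. Precision $\varepsilon\Gamma/(2N(J+1))$ per message therefore suffices. Each $b_l$ is a sum of the perturbed vectors $v_{l'}$, multiplied by Chebyshev polynomials of the second kind in $A$, which have norm at most $J+1$. So every message has root-mean-square norm at most $\Gamma$ times a polynomial in $T/\varepsilon$. The prefix code of Section B.2 sends it in $O(d\log(NT/\varepsilon))$ expected bits. ∎
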